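# On Harmonic Distances in Graph Transformers: The Impact of Order, Size, and Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers see their input graph only through a positional encoding. The $k$-harmonic distances, which begin with effective resistance and biharmonic distance, are a natural family of such encodings. On graphs with $n$ nodes, the first $2n$ of them are as expressive as the complete Laplacian eigenspace encoding. It has been open whether a few of them already match message passing. We determine how many are needed on bounded-degree graphs, up to the square root of a logarithm. We prove that: (i) the first $O(\sqrt n)$ harmonic distances suffice to match the 1-WL test; (ii) $\Omega(\sqrt{n/\log n})$ are necessary, even to count the edges; (iii) matching polynomial filters of range $r$ takes between $\Omega(\sqrt{nr/\log(2n/r)})$ and $O(\sqrt{nr})$ of them. In particular, shortest-path distances and the Laplacian spectrum require linearly many, even when the adjacency matrix is also supplied. Without any degree bound, $O(n^{3/4}\sqrt{\log n})$ harmonic distances match 1-WL.

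## 1 Introduction

Message Passing Neural Networks (MPNNs) distinguish the same graphs as the Weisfeiler–Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). Graph transformers replace communication along edges with global attention, guided by an encoding of each pair of nodes. Zhang et al. (2023) showed that effective resistance, used in this way, lets a transformer detect cut vertices, which MPNNs cannot do. Effective resistance is the first of the *$k$-harmonic distances* (Black et al., 2024b), which come from the powers of the Laplacian pseudoinverse.

Flora et al. (2026) proposed these distances as positional encodings and proved that the first $2n$ are as strong as the complete eigenspace encoding. Only a few are used in practice, which raises three **questions**. (i) Can the number $2n$ be reduced if we only want to match an MPNN? (ii) Can a transformer with a few harmonic distances fail where an MPNN succeeds? Flora et al. leave this open for unweighted graphs, even for a single distance. (iii) How does the required number grow with the *range* of the information to be recovered?

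**Contributions and outline.** We relate the *order* $K$ of the encoding, meaning the number of harmonic distances, to the size $n$ and the range $r$.

- In Section 3, we prove that order $O(\sqrt{nr})$ recovers every polynomial filter of range $r$ on bounded-degree graphs (Theorem 3.1). For $r=1$, a sublinear order suffices on all graphs.
- In Section 4, we construct bounded-degree graphs with $O(K^2\log 2K)$ nodes and different numbers of edges that the first $K$ harmonic distances cannot distinguish (Theorem 4.1).
- In Section 5, we extend the lower bound to every range (Theorem 5.1). The required order is therefore $\sqrt{nr}$, up to a factor $O(\sqrt{\log(2n/r)})$ (Theorem 5.3).

## 2 Background and related work

### 2.1 Transformers with relative encodings

Input graphs are simple, unweighted and connected, and have no node features. A *relative encoding* $\psi$ assigns a vector $\psi(v,u)$ to each pair of nodes, invariantly under isomorphism. The $\psi$-WL test starts from a constant colouring and iterates

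$$\chi^{(i+1)}(v)=\Big(\chi^{(i)}(v),\ \{\!\{(\chi^{(i)}(u),\psi(v,u)):u\in V\}\!\}\Big).$$

Two graphs are **$\psi$-indistinguishable** if their multisets of colours agree in every round. Suppose that $\psi(v,u)$ reveals whether $v=u$, as all our encodings do. Then two graphs are $\psi$-indistinguishable if and only if no transformer with relative encoding $\psi$, of any width or depth, distinguishes them (Zhang et al., 2023; Black et al., 2024a). We therefore work with the tests throughout.

### 2.2 The problem: truncating harmonic distances

Let $L$ be the graph Laplacian and $L^\dagger$ its pseudoinverse. The squared $k$-harmonic distance is

$$D_k(v,u)=(e_v-e_u)^\top (L^\dagger)^k(e_v-e_u),$$

so $D_1$ is the effective resistance. We compare the encodings

$$\mathsf H_K=(D_1,\dots,D_K)\qquad\text{and}\qquad \mathsf P_r=(I,L,\dots,L^r).$$

The encoding $\mathsf P_r$ spans the polynomial filters of degree at most $r$ (Defferrard et al., 2016). It determines shortest-path distances up to $r$, because the distance from $v$ to $u$ is the least $i$ with $(L^i)_{vu}\ne0$. The $\mathsf P_1$-WL test is equivalent to 1-WL (Black et al., 2024a).

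**Definition 2.1.** The **critical order** $K^*(n,r,\Delta)$ is the least $K\ge1$ such that any two $\mathsf H_K$-indistinguishable graphs with at most $n$ nodes and maximum degree at most $\Delta$ are also $\mathsf P_r$-indistinguishable.

Thus $K^*(n,1,\Delta)$ is the order at which a transformer becomes at least as expressive as an MPNN on this class.

### 2.3 Related work

**Distance encodings.** Zhang et al. (2023) conjectured that effective resistance is more expressive than shortest-path distance. Black et al. (2024a) proved that resistance is equivalent to $L^\dagger$ as an encoding, and we use the same passage from distances to kernels. Khan and Haidar (2026) showed that the row sums of the resistance matrix do not determine the degrees.

The closest work is Flora et al. (2026). Their completeness theorem gives $K^*\le 2n$. They also give *weighted* graphs that adjacency distinguishes and resistance does not, and conjecture that unweighted examples exist.

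**Techniques.** Our upper bound treats outlying eigenvalues separately, as in the analysis of conjugate gradients (Axelsson and Lindskog, 1986). Our lower bounds use the decomposition of a double cover into an unsigned and a signed part (Bilu and Linial, 2006), and a movable twist in the manner of Cai et al. (1992). They also use the classical argument that slow growth in a group produces almost invariant sets (Følner, 1955; Adel'son-Vel'skii and Shreider, 1957). The scales $\sqrt{n/\log n}$ and $\sqrt n$ also bound the largest multiplicity of the root $1$ among polynomials of degree $n$ with coefficients in $\{0,\pm1\}$ (Borwein et al., 1999). Our counting step is a noncommutative analogue of the pigeonhole argument for that problem.

**Notations and conventions.** The letters $c,C$ denote positive absolute constants, $J$ is the all-ones matrix, and $\log$ is the natural logarithm. The main text gives statements and intuition. Complete proofs are in the Appendix.

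## 3 The impact of order

We first show that, for short ranges, far fewer than $2n$ harmonic distances are enough.

**Theorem 3.1 (Sufficient order).** *For all $\Delta\ge1$ and $1\le r\le n$,*

$$K^*(n,r,\Delta)\ \le\ 30\,\underbrace{\Delta^{1/4}\sqrt{\lceil\log_2 8\Delta\rceil}}_{\text{degree}}\ \underbrace{\sqrt{nr}}_{\text{size and range}}.$$

The entries of $L^i$ are integers, so it suffices to approximate $L^i$ within $1/4$ by a polynomial in $L^\dagger$. Small eigenvalues of $L$ make this hard, but a connected graph has only $O(n\sqrt\varepsilon)$ nonzero eigenvalues below $\varepsilon$. We spend one root of the error polynomial on each of them. For bounded $\Delta$, the rest of the spectrum costs degree $O(r/\sqrt\varepsilon)$. The two costs balance at $\sqrt{nr}$.

Setting $r=1$ gives the following.

**Corollary 3.2.** *Order $O(\sqrt n)$ suffices to match 1-WL on bounded-degree graphs. Order $O(n^{3/4}\sqrt{\log n})$ suffices on all graphs.*

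> **Takeaway.** *A sublinear number of harmonic distances reveals which pairs of nodes are adjacent.*

## 4 The impact of size

We now fix the order and ask how large a graph must be to defeat it. For bounded degree, Theorem 3.1 shows that $\Omega(K^2)$ nodes are needed. This is almost attained.

**Theorem 4.1 (An invisible edge).** *For every $K\ge1$ there are graphs $G^+,G^-$ with at most $CK^2\log 2K$ nodes and maximum degree at most $461$ that are $\mathsf H_K$-indistinguishable and satisfy*

$$|E(G^+)|=|E(G^-)|+1.$$

One round of 1-WL separates these graphs. Hence no fixed finite collection of harmonic distances of integer order subsumes message passing. This answers the question of Flora et al. (2026) for every positive integer $k$, and for all combinations of them.

The construction has two ingredients. The first is a constant-size pattern of signed edges. Reversing some of its signs compensates for the extra edge, and only permutes the distances seen from each node.

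This pattern relies on exact identities between the first $K$ Taylor coefficients of certain resolvents. The second ingredient enforces them by attaching chains of small layers, which we call *ladders*. There are exponentially many ladders of length $\ell$, but their first $K$ coefficients take only $\ell^{O(K^2)}$ values. At length $O(K^2\log 2K)$, this redundancy lets us prescribe the differences between ladders that the pattern requires.

> **Takeaway.** *A transformer with $K$ harmonic distances cannot count the edges of graphs with slightly more than $K^2$ nodes.*

## 5 The impact of range

### 5.1 Long ranges need high orders

The failure in Theorem 4.1 disappears if the model is also given the adjacency matrix. At longer ranges, this no longer helps.

**Theorem 5.1 (An invisible twist).** *Let $r\ge3$, $\kappa\ge1$ and $K=\kappa(r-2)$. There are two graphs with at most $Cr\kappa^2\log2\kappa$ nodes and maximum degree $58$ such that:*

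1. *they are indistinguishable under the combined encoding $(\mathsf H_K,\mathsf P_1)$;*
2. *they are distinguished by every encoding that determines shortest-path distances up to $r$, including $\mathsf P_r$;*
3. *their Laplacian spectra differ.*

We arrange $2r$ segments in a cycle. Each segment has a direct edge to the next, and ladders cancel the effect of that edge to order $\kappa$. These orders of cancellation add up along the cycle. The encoding therefore cannot see whether the cycle closes with a twist, while shortest paths can.

Taking $\kappa=1$ gives the following.

**Corollary 5.2.** *Order $\Omega(n)$ is necessary to match the shortest-path encoding, or to determine the Laplacian spectrum. This holds on bounded-degree graphs, even when adjacency is supplied.*

The order $2n$ in the completeness theorem of Flora et al. (2026) is thus optimal up to a constant factor.

### 5.2 A single law

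**Theorem 5.3 (Square-root law).** *Let $\Delta\ge461$. For all $n$ larger than an absolute constant and all $1\le r\le n$,*

$$c\sqrt{\frac{nr}{\log(2n/r)}}\ \le\ K^*(n,r,\Delta)\ \le\ C_\Delta\sqrt{nr},$$

*where $C_\Delta$ depends only on $\Delta$.*

> **Takeaway.** *The order needed to see $r$ hops is essentially the geometric mean of $r$ and the number of nodes.*

## 6 Conclusion and discussion

**What was shown?** On bounded-degree graphs, we determined how many harmonic distances replace polynomial filters of a given range, up to the square root of a logarithm. The number grows from about $\sqrt n$ for message passing to $\Theta(n)$ for shortest paths and the spectrum.

**Limitations.** The two bounds in Theorem 5.3 differ by a factor of order $\sqrt{\log(2n/r)}$. For unrestricted degrees and $r=1$, we only place the exponent of $n$ between $1/2$ and $3/4$. We treat integer orders and have not optimized constants. The upper bound assumes exact distances, as is usual in expressivity results. The lower bounds rest on exact equalities, so they hold at every precision.

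**Further directions.** The exponent for dense graphs remains open. It would also be useful to know the critical order when the distances are rounded to a fixed number of bits.

## A General preliminaries

**Stable colourings.** A colouring $\chi$ of the nodes of two graphs is *$\psi$-stable* if:

- each colour occurs equally often in both graphs;
- the multiset $\{\!\{(\chi(u),\psi(v,u))\}\!\}$, with $u$ ranging over the graph containing $v$, depends only on $\chi(v)$.

Two graphs are $\psi$-indistinguishable exactly when such a colouring exists. In one direction, take the WL colouring once it stops refining. In the other, induction shows that the WL colour of $v$ in each round is a function of $\chi(v)$.

**Congruences.** We use rational functions of $t$ that have no pole at $0$. We write $f\equiv g$ when $f-g$ is divisible by $t^K$, and apply this entrywise to matrices. Every matrix we invert is invertible at $t=0$, so congruences pass to inverses.

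**Signed graphs and covers.** A *signed graph* $\Sigma$ is a connected simple graph with edge signs $\sigma_{xy}\in\{\pm1\}$. Each node $x$ also has a number $\alpha_x\ge0$ of *anchors* and a number $\omega_x\in\{0,1\}$ of *loops*. We require at least one anchor in total. The *cover* $G(\Sigma)$ has:

- two nodes $x^+,x^-$ for each node $x$;
- the edges $x^\epsilon y^{\epsilon\sigma_{xy}}$, $\epsilon=\pm$, for each edge $xy$;
- a new node adjacent to $x^+$ and $x^-$ for each anchor at $x$;
- the edge $x^+x^-$ if $\omega_x=1$.

The cover is simple and connected. Define a matrix $N$ by

$$N_{xx}=\deg x+\alpha_x+2\omega_x,\qquad N_{xy}=-\sigma_{xy}\ \text{ for edges } xy,$$

with all other entries zero. Here $\deg x$ counts neither anchors nor loops. The matrix $N$ is positive definite, and we write $R(t)=(N+tI)^{-1}$.

**Lemma A.1.** *Let $\Sigma,\Sigma'$ have the same underlying graph and anchors. Suppose there are signs $s_{xy}$, with $s_{xx}=1$, such that $R_{xy}\equiv s_{xy}R'_{xy}$ for all $x,y$. Then the covers are $\mathsf H_K$-indistinguishable. If also $N_{xy}=s_{xy}N'_{xy}$ for all $x,y$, they are $(\mathsf H_K,\mathsf P_1)$-indistinguishable.*

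*Proof.* Exchanging $x^+$ and $x^-$ for all $x$, and fixing the anchor nodes, is an automorphism of the cover. It splits functions into even and odd ones. On even functions, $L$ does not depend on the signs or the loops. On odd functions, which vanish at anchor nodes, $L$ acts as $N$. Therefore

$$\big((L^\dagger)^k\big)_{x^\epsilon y^\delta}=M^{\rm ev}_k(x,y)+\tfrac12\epsilon\delta\,(N^{-k})_{xy},$$

where the even part $M_k^{\rm ev}$ is common to both covers. Entries involving an anchor node have only an even part.

Since $R(t)=\sum_{k\ge1}(-t)^{k-1}N^{-k}$, we have $(N^{-k})_{xy}=s_{xy}(N'^{-k})_{xy}$ for $1\le k\le K$. In particular, the diagonals of $(L^\dagger)^k$ agree in the two covers.

Give both $x^+$ and $x^-$ the colour $x$, and give each anchor its own colour. Fix $x^\epsilon$. The bijection $y^\delta\mapsto y^{\delta s_{xy}}$, fixing anchor nodes, preserves colours and the values $\mathsf H_K(x^\epsilon,\cdot)$. For the row of an anchor node, the identity map does the same. The nodes $x^+$ and $x^-$ see equal multisets because of the automorphism. So the colouring is stable.

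For the last claim, note that $L$ has the same decomposition, with $N$ in place of $N^{-k}$. The same bijections then preserve $\mathsf P_1$. ∎

**Cores and modules.** A *module* is a graph with positive edges whose nodes carry *slots*, with at least one slot in each component. Its *Green matrix* is

$$(\text{Laplacian}+\operatorname{diag}(\text{slots})+tI)^{-1}.$$

We build signed graphs by attaching disjoint modules to a set of *core* nodes. Each signed edge from a module node to the core uses one slot of that node. Every unused slot becomes an anchor. The block of $N$ on a module is then independent of how the module is attached.

Let $\Gamma$ be the direct sum of the Green matrices. Let $\Pi$ be the matrix of signs of the edges from module nodes to core nodes. Block inversion gives

$$R=\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}+VS^{-1}V^\top,\qquad V=\begin{pmatrix}I\\ \Gamma\Pi\end{pmatrix},\qquad S=(N+tI)_{\rm core}-\Pi^\top\Gamma\Pi. \tag{1}$$

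## B Proofs of Section 3

The first lemma is a standard estimate; see Friedman (1996) for sharp versions. We include a short proof.

**Lemma B.1.** *The Laplacian eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of a connected graph with at most $n$ nodes satisfy $\lambda_j\ge j^2/(2n^2)$.*

*Proof.* We may assume there are exactly $n$ nodes. A depth-first traversal of a spanning tree lists $2n-1$ nodes, visits every node, and uses each tree edge twice. Reading a function along the traversal is an injective linear map to functions on a path with $2n-1$ nodes. This map does not decrease the Euclidean norm, and it at most doubles the Laplacian quadratic form. By the Courant–Fischer theorem and the formula for the spectrum of a path,

$$2\lambda_j\ge4\sin^2\frac{\pi j}{2(2n-1)}\ge\frac{j^2}{n^2}.\qquad∎$$

**Lemma B.2.** *Let $G,G'$ have at most $n$ nodes and maximum degree at most $\Delta$. Let $1\le r\le n$ and $b=\lceil\log_28\Delta\rceil$. There is a polynomial $q$ of degree at most $30\Delta^{1/4}\sqrt{nrb}$ such that $x^r$ divides $1-q(x)$, and*

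$$|q(1/\lambda)|\le(8\Delta)^{-r}$$

*for every nonzero Laplacian eigenvalue $\lambda$ of $G$ or $G'$.*

*Proof.* Set

$$h=\Big\lceil5\Delta^{1/4}\sqrt{n/(rb)}\Big\rceil,\qquad m=rbh,\qquad X=\frac{2n^2}{m^2},\qquad x_0=\frac X{h^2}.$$

Since $r\le n$ and $b<25\sqrt\Delta$, the number inside the ceiling exceeds $1$. Hence

$$h\ge2,\qquad m\le10\Delta^{1/4}\sqrt{nrb},\qquad x_0=\frac{2n^2}{r^2b^2h^4}\le\frac1{288\Delta}.$$

Let $\mathcal O$ be the set of values $1/\lambda$ that exceed $X$. Lemma B.1 gives $|\mathcal O|\le2m$. Since $\lambda\le2\Delta$, all other values $1/\lambda$ lie in $[1/(2\Delta),X]$.

Define the Fejér polynomial $F$, of degree $h-1$, by

$$F(X\sin^2\theta)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2.$$

It satisfies $F(0)=1$ and $0\le F(x)\le x_0/x$ on $(0,X]$. Its roots, listed with multiplicity, are $X\sin^2(\pi j/h)$ for $1\le j<h$, and each is at least $4x_0$. Their reciprocals sum to $-F'(0)=(h^2-1)/(3X)$. Put

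$$B(x)=F(x)^{rb}\prod_{y\in\mathcal O}(1-x/y).$$

Every root $\rho$ of $B$ is real and at least $4x_0$, and

$$\sum_\rho \frac{x_0}{\rho}\le\frac{rb}3+\frac{2m}{h^2}\le\frac{4rb}3.$$

Using $-\log(1-z)\le4z/3$ on $[0,1/4]$, we get $1/B(x_0)\le e^{16rb/9}\le6^{rb}$.

The Taylor series of $1/B$ at $0$ has nonnegative coefficients and converges at $x_0$. Let $T$ be its truncation to degrees below $r$. Then

$$0\le T(x)\le(x/x_0)^r\,6^{rb}\qquad\text{for }x\ge x_0.$$

Take $q=BT$. Then $x^r$ divides $1-q$, and $\deg q\le 2m+rb(h-1)+r\le3m$. The polynomial $q$ vanishes on $\mathcal O$. On $[1/(2\Delta),X]$ we have $x_0/x\le1/144$, and each factor $1-x/y$ lies in $[0,1]$. Since $b\ge2$,

$$|q(x)|\le(x_0/x)^{rb-r}\,6^{rb}\le12^{-rb}\,6^{rb}=2^{-rb}\le(8\Delta)^{-r}.\qquad∎$$

*Proof of Theorem 3.1.* Let $K=\lfloor30\Delta^{1/4}\sqrt{nrb}\rfloor$, and let $\chi$ be an $\mathsf H_K$-stable colouring of $G,G'$. The two graphs have the same number $n'$ of nodes. Write $M_0=I-J/n'$ and $M_k=(L^\dagger)^k$ for $k\geq1$. The rows of $M_k$ sum to zero, so for $k\ge1$,

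$$\sum_{v,u}D_k(v,u)=2n'\operatorname{tr}M_k,\qquad\sum_uD_k(v,u)=n'M_k(v,v)+\operatorname{tr}M_k.$$

For $1\le k\le K$, the traces therefore agree in the two graphs, and $M_k(v,v)$ depends only on $\chi(v)$. Moreover,

$$2M_k(v,u)=M_k(v,v)+M_k(u,u)-D_k(v,u),$$

and $D_1(v,u)=0$ exactly when $v=u$. So the triple $(\chi(v),\chi(u),\mathsf H_K(v,u))$ determines $M_0(v,u),\dots,M_K(v,u)$, by the same rule in both graphs.

Let $1\le i\le r$, and take $q$ from Lemma B.2. Then $p(x)=(1-q(x))/x^i=\sum_{k=0}^Kp_kx^k$ is a polynomial. Every nonzero eigenvalue of either graph satisfies

$$|\lambda^i-p(1/\lambda)|=\lambda^i|q(1/\lambda)|\le(2\Delta)^r(8\Delta)^{-r}\le\tfrac14.$$

Both $L^i$ and all the $M_k$ vanish on constant vectors. Hence $\|L^i-\sum_kp_kM_k\|_2\le1/4$ in both graphs, and $(L^i)_{vu}$ is the integer nearest to $\sum_kp_kM_k(v,u)$.

The same triple thus determines $\mathsf P_r(v,u)$, so $\chi$ is $\mathsf P_r$-stable. ∎

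## C Proofs of Section 4

### C.1 Ladders and links

A **ladder** is a module with layers $V_1,\dots,V_\ell$, $\ell\ge2$, built as follows.

- $V_1$ consists of two *ports*, with six slots each. No other node has slots.
- $V_2$ has size $6$. Each later layer has size $4$, $6$ or $12$.
- Consecutive layers are joined by a biregular bipartite graph with $12$ edges. For sizes $m,m'$, join node $\lfloor im/12\rfloor$ to node $i\bmod m'$, for $0\le i<12$. This graph is simple because $mm'\ge12$. Between $V_1$ and $V_2$ it is complete.
- A layer of size $12$ may be *decorated* with one value $j\in\{3,4,6\}$. This means splitting it into groups of size $j$ and adding, for each group, one node adjacent to the whole group.

Give layer $V_i$ the *load* $\mu_i=|V_i|t/12$, plus $t/(j+t)$ if it is decorated with $j$. Thus $\mu_1=t/6$ and $\mu_2=t/2$. The later loads can be chosen freely from

$$\mathcal M=\{t/3,\ t/2,\ t\}\cup\{t+t/(j+t):j=3,4,6\}.$$

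Define

$$T_\mu=\begin{pmatrix}1&\mu\\0&1\end{pmatrix},\qquad Q_\mu=\begin{pmatrix}1&0\\1&1\end{pmatrix}T_\mu.$$

All the $\mu$ that we use vanish at $t=0$, where these matrices are therefore lower unitriangular. The group they generate thus acts by fractional linear maps on functions $z$ with $z(0)=0$, and the action respects congruence. Explicitly,

$$T_\mu(z)=z+\mu,\qquad Q_\mu(z)=\frac{z+\mu}{1+z+\mu}.$$

**Lemma C.1.** *The block of a ladder's Green matrix on its ports is*

$$\frac{1-z}{12}\,J+\frac{I-J/2}{12+t},\qquad\text{where } z=Q_{\mu_1}\cdots Q_{\mu_\ell}(0).$$

*Proof.* It suffices to take real $t\ge0$. The ports have the same six neighbours. So the difference of their indicators is an eigenvector of the Green matrix, with eigenvalue $1/(12+t)$.

The partition into layers and their sets of decorating nodes is equitable. The Green matrix therefore maps $\mathbf 1_{V_1}$ to a function that is constant on each part. After minimizing over the decorating nodes, its layer values $f_i$ minimize

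$$12\Big(f_1^2+\sum_{i<\ell}(f_i-f_{i+1})^2+\sum_i\mu_if_i^2\Big)-4f_1.$$

Eliminate $f_\ell,\dots,f_2$ in turn, using $\min_g\{(f-g)^2+yg^2\}=\frac y{1+y}f^2$. What remains is $12(1+Y)f_1^2-4f_1$, where $Y/(1+Y)=z$. Hence $f_1=(1-z)/6$. This gives the second eigenvalue of the port block, and the formula follows. ∎

We need the two corrections

$$\delta_1=\frac32\cdot\frac t{4+t}-\frac t{6+t},\qquad\delta_2=\frac t4+\frac{64\,t}{3+t}.$$

**Lemma C.2 (Prescribed differences).** *For each $K\ge1$ there are ladders $\mathcal L_0,\mathcal L_1,\mathcal L_2$, each with $O(K^2\log2K)$ nodes, whose port blocks satisfy*

$$\Gamma^{(i)}\equiv\Gamma^{(0)}+\delta_iJ\qquad(i=1,2).$$

*Proof.* Work in the group $SL_2(\mathbb Q[t]/(t^K))$. Call the six matrices $Q_\mu$, $\mu\in\mathcal M$, the generators. Let $\mathcal B_\ell$ be the set of products of at most $\ell$ generators, *without inverses*.

*Step 1: slow growth.* Let $\ell\ge1$. In any such product, the coefficient of $t^k$ in each entry lies in $12^{-k}\mathbb Z$, because this holds for the generators.

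For complex $|t|\le\ell^{-2}$, every load satisfies $|\mu|\le2\ell^{-2}$. After conjugation by $\operatorname{diag}(\ell,1)$, each generator then has norm at most $(1+1/\ell)(1+2/\ell)$. So before reduction modulo $t^K$, the entries of the product are bounded on this disc by $e^3\ell<21\ell$.

By Cauchy's estimate, the coefficient of $t^k$ has modulus at most $21\ell^{2k+1}$. For $k<K$ it therefore takes at most $43\cdot12^k\ell^{2k+1}\le(7\ell)^{2K}$ values. There are $4K$ coefficients, so

$$|\mathcal B_\ell|\le(7\ell)^{8K^2}.$$

*Step 2: an almost invariant set.* Fix $\varepsilon>0$. There is some $\ell=O_\varepsilon(K^2\log2K)$ with $|\mathcal B_{\ell+1}|\le(1+\varepsilon)|\mathcal B_\ell|$. Otherwise $|\mathcal B_\ell|\ge(1+\varepsilon)^\ell$ would contradict Step 1. Put $\mathcal B=\mathcal B_\ell$.

For a generator $g$, both $g\mathcal B$ and $\mathcal B$ lie in $\mathcal B_{\ell+1}$, so $|g\mathcal B\setminus\mathcal B|\le\varepsilon|\mathcal B|$. The same holds for $g^{-1}$, because

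$$|g^{-1}\mathcal B\setminus\mathcal B|=|\mathcal B\setminus g\mathcal B|=|g\mathcal B\setminus\mathcal B|.$$

The quantity $|g\mathcal B\setminus\mathcal B|$ is subadditive in $g$. So if $g$ is a product of at most $w$ generators and inverses,

$$|\{W\in\mathcal B:gW\notin\mathcal B\}|\le w\varepsilon|\mathcal B|. \tag{2}$$

*Step 3: the corrections.* We have

$$T_{t/6}=Q_{t/3}^{-1}Q_{t/2},\qquad T_{t/(j+t)}=Q_t^{-1}Q_{t+t/(j+t)},\qquad Q_{t/6}=Q_{t/3}T_{t/6}^{-1}.$$

Both $12\delta_1$ and $12\delta_2$ are integer combinations of $t/6$ and the functions $t/(j+t)$. Let $\Phi=Q_{t/6}Q_{t/2}$ and

$$g_i=\Phi^{-1}T_{-12\delta_i}\Phi\qquad(i=1,2).$$

Each $g_i$ is a product of at most $w$ generators and inverses, where $w$ is **independent of $K$**.

Take $\varepsilon=1/(3w)$. By (2), there is $W_0\in\mathcal B$ such that $W_1=g_1W_0$ and $W_2=g_2W_0$ also lie in $\mathcal B$. Write each $W_i$ as a product of at most $\ell$ generators. Let $\mathcal L_i$ be the ladder whose loads after the second layer are those of this product.

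The function $z$ of Lemma C.1 for $\mathcal L_i$ is $z_i\equiv\Phi W_i(0)$. For $i=1,2$, this gives

$$z_i\equiv T_{-12\delta_i}\Phi W_0(0)\equiv z_0-12\delta_i.$$

Lemma C.1 completes the proof. ∎

A *dumbbell* is a single edge whose two ends, also called ports, have four slots each. A **link of order $K$** is the disjoint union of twelve dumbbells, $\mathcal L_1$ and $\mathcal L_0$.

The *input vector* $\mathbf i$ of a link is the indicator of its $14$ first ports. The *output vector* $\mathbf o$ is the indicator of its $14$ second ports, with the sign reversed on $\mathcal L_0$. The off-diagonal Green entry of a dumbbell is $1/((4+t)(6+t))$. The Green matrix of the link therefore satisfies

$$\mathbf i^\top\Gamma\,\mathbf o\equiv\frac{12}{(4+t)(6+t)}+\delta_1=\frac12. \tag{3}$$

### C.2 Proof of Theorem 4.1

**Construction.** We define signed graphs $\Sigma^s$ for $s=\pm1$. The core consists of $u,a_1,a_2,b_1,b_2$, with the following edges.

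| edge | $ub_1$ | $ua_1$ | $a_1b_1$ | $a_1b_2$ | $a_2b_1$ | $a_2b_2$ |
|---|---|---|---|---|---|---|
| sign | $+$ | $s$ | $-$ | $-$ | $-$ | $+$ |

The nodes $a_2$ and $b_2$ have one anchor each. The node $u$ has a loop exactly when $s=+1$.

Identify a function on the core with its five values, and set

$$E_s(u,a_1,a_2,b_1,b_2)=(\xi,\eta)\in\mathbb R^3\oplus\mathbb R^3,\qquad \xi=(u,a_1,a_2),\quad\eta=(su,b_1,b_2).$$

Each module node receives a *pattern* $\pi$, of the form $(\mathbf c,0)$ or $(0,\mathbf c)$ with $\mathbf c\in\{0,\pm1\}^3$. The signs of its edges to the core are the entries of $\pi^\top E_s$, where zero means no edge. Thus $\Pi=PE_s$, and the matrix $P$ of patterns does not depend on $s$. Unspecified patterns are zero.

Let

$$\varphi=(1,\tfrac12,\tfrac12),\qquad\mathbf p=(-1,1,1),\qquad\mathbf q=(0,1,-1).$$

Both $\mathbf p$ and $\mathbf q$ are orthogonal to $\varphi$. We attach three groups of modules.

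- *Neutral modules.* For each $(\mathbf c,\mathbf c')\in\{(\mathbf p,\mathbf p),(\mathbf p,\mathbf q),(\mathbf q,\mathbf p),(\mathbf q,-\mathbf q)\}$, take one link of order $K$. Its node $x$ has pattern $(\mathbf i_x\mathbf c,\mathbf o_x\mathbf c')$.
- *Left modules.* These have patterns $(\mathbf c,0)$. Take:
  - $192$ single nodes with three slots and $\mathbf c=(1,1,1)$;
  - one copy of $\mathcal L_2$ whose first port has $\mathbf c=(1,1,1)$;
  - four copies of $\mathcal L_0$ whose first port has $\mathbf c=(-1,1,0)$;
  - four copies of $\mathcal L_0$ whose first port has $\mathbf c=(-1,0,1)$.
- *Right modules.* These repeat the left modules, with patterns $(0,\mathbf c)$.

Let $G^\pm=G(\Sigma^\pm)$. The two signed graphs have the same underlying graph and anchors, and only $\Sigma^+$ has a loop. So $G^+$ has exactly one more edge than $G^-$. Both have $O(K^2\log2K)$ nodes.

At each $a_i$ and $b_i$, the diagonal entry of $N$ is $3+4\cdot14+192+5=256$. The node $u$ has $2+4\cdot14+2\cdot201=460$ incident edges, so $N_{uu}=461+s$. Module nodes have degree at most $12$ in the cover. The maximum degree is thus at most $461$.

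**The Schur complement.** Write

$$P^\top\Gamma P=\begin{pmatrix}\Theta_1&Z\\Z^\top&\Theta_2\end{pmatrix},$$

which does not depend on $s$. Only neutral modules contribute to $Z$. By (3),

$$Z\equiv Z_0:=\tfrac12\big(\mathbf p\mathbf p^\top+\mathbf p\mathbf q^\top+\mathbf q\mathbf p^\top-\mathbf q\mathbf q^\top\big)=\begin{pmatrix}\frac12&-1&0\\-1&1&1\\0&1&-1\end{pmatrix}.$$

By the table, the off-diagonal entries of $N_{\rm core}$ contribute $2\xi^\top Z_0\eta-su^2$ to its quadratic form. In $S$, the first term cancels against $Z$, and the second cancels the dependence of $N_{uu}$ on $s$. The quadratic form of $S$ is therefore congruent to

$$(461+t)u^2+\xi^\top\Omega_1\xi+\eta^\top\Omega_2\eta,\qquad\Omega_j=\operatorname{diag}(0,256+t,256+t)-\Theta_j. \tag{4}$$

Neutral modules contribute nothing to $\Theta_j\varphi$, since $\mathbf p,\mathbf q\perp\varphi$. Summing over the other modules, each of the last two entries of $\Theta_j\varphi$ equals

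$$\frac{2\cdot192}{3+t}+2\,\Gamma^{(2)}_{11}-4\cdot\tfrac12\,\Gamma^{(0)}_{11}\equiv\frac{384}{3+t}+2\delta_2=\frac{256+t}2.$$

So the last two entries of $\Omega_j\varphi$ are congruent to zero.

Change variables to $(u,a',b')$, where $\xi=u\varphi+(0,a')$ and $\eta=su\varphi+(0,b')$. The form (4) is then congruent to

$$\gamma u^2+a'^\top S_1a'+b'^\top S_2b'.$$

Here $\gamma,S_1,S_2$ do not depend on $s$, and they are positive definite at $t=0$ because $S$ is. Inverting gives

$$E_sS^{-1}E_s^\top\equiv\begin{pmatrix}\Xi_1&s\,\varphi\varphi^\top/\gamma\\ s\,\varphi\varphi^\top/\gamma&\Xi_2\end{pmatrix},\qquad\Xi_j=\frac{\varphi\varphi^\top}\gamma+\big(0\oplus S_j^{-1}\big). \tag{5}$$

**The full resolvent.** Row $x$ of the matrix $V$ in (1) has the form $(v_x,w_x)^\top E_s$, where the three-dimensional vectors $v_x,w_x$ do not depend on $s$. For a module node, $(v_x,w_x)$ is its row of $\Gamma P$. For a core node it is the corresponding unit vector, with $u$ placed in the first block.

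By (1) and (5), $R^s_{xy}\equiv R^{\rm fix}_{xy}+sR^{\rm flip}_{xy}$, where

$$R^{\rm fix}_{xy}=\Gamma_{xy}+v_x^\top\Xi_1v_y+w_x^\top\Xi_2w_y,$$

$$R^{\rm flip}_{xy}=\frac{(\varphi^\top v_x)(\varphi^\top w_y)+(\varphi^\top w_x)(\varphi^\top v_y)}\gamma.$$

Here $\Gamma_{xy}=0$ unless $x,y$ lie in the same module. The nodes fall into three classes.

- *Left nodes* are $u,a_1,a_2$ and the nodes of left modules. They have $w_x=0$.
- *Right nodes* are $b_1,b_2$ and the nodes of right modules. They have $v_x=0$.
- *Neutral nodes* are the nodes of neutral modules. They have $\varphi^\top v_x=\varphi^\top w_x=0$.

If one of $x,y$ is left and the other is right, then $R^{\rm fix}_{xy}=0$, so $R^+_{xy}\equiv-R^-_{xy}$. In every other case, including $x=y$, we have $R^{\rm flip}_{xy}=0$, so $R^+_{xy}\equiv R^-_{xy}$. By Lemma A.1, $G^+$ and $G^-$ are $\mathsf H_K$-indistinguishable. ∎

## D Proofs of Section 5

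*Proof of Theorem 5.1.* **Construction.** The core is a cycle of *hubs* $u_1,\dots,u_{2r}$ with positive edges. Indices are taken modulo $2r$. *Segment $i$* consists of $u_i$ and two links of order $\kappa$. Each of these links is joined to $u_i$ with signs $\mathbf i$, and to $u_{i+1}$ with signs $-\mathbf o$. Call this signed graph $\Sigma$.

Let $\Sigma_e$ be obtained from $\Sigma$ by reversing the sign of every edge between segment $e$ and $u_{e+1}$. We compare $G(\Sigma)$ with $G(\Sigma_1)$. Both have $O(r\kappa^2\log2\kappa)$ nodes. Copies of hubs have degree $2+4\cdot14=58$, and all other nodes have degree at most $12$.

*Switching* at a set of nodes reverses the signs of the edges that leave the set. It conjugates $N$ and $R$ by the same diagonal sign matrix. In the cover, it only exchanges the names $x^+$ and $x^-$ on that set. Switching at segment $e+1$ turns $\Sigma_e$ into $\Sigma_{e+1}$, so all the $\Sigma_e$ are related by switching.

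**Claim 1.** Let $A$ and $A_e$ be the signed adjacency matrices of the hub cycle in $\Sigma$ and $\Sigma_e$. The Schur complements in (1) are $\gamma I+\beta A$ and $\gamma I+\beta A_e$, with a common $\gamma$ and

$$\beta=-1+2\,\mathbf i^\top\Gamma\,\mathbf o.$$

By (3), $\beta$ is divisible by $t^\kappa$. Positive definiteness gives $\gamma(0)>0$. Modulo $t^K$, where $K=\kappa(r-2)$, we therefore have

$$(\gamma I+\beta A)^{-1}\equiv\sum_{k<r-2}(-\beta)^k\gamma^{-k-1}A^k,$$

and likewise for $A_e$.

Let $x$ and $y$ lie in segments $i$ and $j$. Choose $e\in\{i+r-1,i+r\}$ with $e\ne j$. Since $e\ne i,j$, rows $x$ and $y$ of $V$ are the same in $\Sigma$ and $\Sigma_e$.

Row $x$ is supported on $\{u_i,u_{i+1}\}$. Both ends of the edge $u_eu_{e+1}$ are at distance at least $r-2$ from this set. So rows $i$ and $i+1$ of $A^k$ and $A_e^k$ agree for $k<r-2$. By (1), the entries $R_{xy}$ of $\Sigma$ and $\Sigma_e$ are congruent. The entries $N_{xy}$ are equal, because no reversed edge is incident to $x$.

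Switching from $\Sigma_e$ to $\Sigma_1$ multiplies both entries by the same sign, which is $1$ when $x=y$. Lemma A.1 proves the claim.

**Claim 2.** Fix a copy $z$ of $u_i$, and count the hub copies within distance $r$ of $z$. We may replace $\Sigma_1$ by $\Sigma_{i+r-1}$, whose reversed edges are all incident to $u_{i+r}$.

A path from $z$ to a copy of $u_{i+r}$ has at least $r$ edges. Exactly two such paths have $r$ edges, namely those following the hub cycle in either direction. They end at the same copy in $G(\Sigma)$, and at different copies in $G(\Sigma_{i+r-1})$. All other paths of length at most $r$ from $z$ avoid the reversed edges, so they are common to both graphs.

The count is therefore larger by one in the twisted graph, for every $z$. An encoding that determines distances up to $r$ identifies hub copies by their degree in the first round, and obtains this count in the second.

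**Claim 3.** The even parts of the two Laplacians agree, so it suffices to compare $\operatorname{tr}N^{2r}$. Expand this trace over closed walks of length $2r$, allowing steps that stay in place. The weight of a closed walk is invariant under switching.

A walk that misses some hub $u_{e+1}$ has the same weight in $\Sigma$ and $\Sigma_e$, hence also in $\Sigma_1$. The remaining walks are the $4r$ traversals of the hub cycle. Each has weight $1$ in $\Sigma$ and $-1$ in $\Sigma_1$. The traces differ by $8r$, so the spectra differ. ∎

*Proof of Theorem 5.3.* The upper bound is Theorem 3.1.

For the lower bound, let $C\ge1$ be a constant valid in both Theorems 4.1 and 5.1, and assume $n\ge3C$. For $x\ge C$, let $\kappa(x)\ge1$ be the largest integer with $C\kappa^2\log2\kappa\le x$. Then $\kappa(x)=\Omega(\sqrt{x/\log2x})$.

- If $r\le2$, Theorem 4.1 gives $K^*>\kappa(n)$.
- If $3\le r\le n/C$, Theorem 5.1 gives $K^*>(r-2)\,\kappa(n/r)\ge\frac r3\,\kappa(n/r)$.
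- If $r>n/C$, note that $K^*$ is nondecreasing in $r$. The previous case at range $\lfloor n/C\rfloor$ gives $K^*\ge n/(6C)$.

In each case, $K^*\ge c\sqrt{nr/\log(2n/r)}$. ∎
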